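\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oz}{\overline{z}}
\newcommand{\lla}{\langle}
\newcommand{\rla}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\CE}{\mathcal{E}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{center}
{\large\bf Critical penalty ratio of the exact penalty decomposition method\\
for zero-norm minimization with Gaussian measurements}

\bigskip
Claude. Autonomous unpublished manuscript
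\end{center}

\bigskip
\noindent
{\bf Abstract.}
The exact penalty decomposition method of Bi, Liu and Pan solves one weighted $l_1$-norm problem per iteration and then multiplies its penalty parameter by a ratio $\sigma>1$. Its iteration bound decreases like $1/\ln\sigma$, and we determine what a large ratio costs. Let an $s$-sparse signal in $\R^n$ be observed through $m$ noiseless Gaussian measurements, with $s=o(m)$ and $m=o(n)$, and let $\kappa\le s$ be the largest quotient of the energy of a tail of the sorted signal by the square of its leading entry. For fixed $\sigma$ and a small enough initial parameter, $(1+\eps)(1+2\ln\sigma)\,2\kappa\ln(n/m)$ measurements suffice with high probability. The factor $1+2\ln\sigma$ cannot be reduced. When $m/\ln n\to\infty$ and $m=n^{o(1)}$, we construct signals with a critical ratio: below it they are recovered, and above it no iterate is ever correct, whatever the initial parameter. We also find, for each signal, the sharp number of measurements needed by reweighted $l_1$-norm methods limited to $N$ iterations, provided that $s\ln(2N)=o(m)$. The lower bound covers every rule that computes its weights from the observations and past iterates and gives full weight to components that have always been zero. The exact penalty decomposition method attains it with penalty parameters adapted to the magnitudes of the signal.

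\medskip
\noindent
{\bf Key words:} zero-norm minimization; exact penalty; continuation; reweighted $l_1$-norm minimization; lower bound.

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$, let $x^*\in\R^n$ have $s\ge1$ nonzero components, and put $b=Ax^*$. We are concerned with recovering $x^*$ through the zero-norm minimization problem
\begin{equation}\label{l0}
 \min_{x\in\R^n}\big\{\|x\|_0:\ Ax=b\big\},
\end{equation}
where $\|x\|_0$ counts the nonzero components of $x$. In the whole paper, the entries of $A$ are independent $N(0,1/m)$ variables, $x^*$ is deterministic, and $m$, $s$ and $x^*$ depend on $n$ in such a way that
\begin{equation}\label{regime}
 s/m\to0\quad{\rm and}\quad m/n\to0\qquad{\rm as}\ n\to\infty .
\end{equation}
For large $n$, the vector $x^*$ is then almost surely the only solution of (\ref{l0}).

\medskip

Bi, Liu and Pan \cite{BLP14} wrote (\ref{l0}) as a mathematical program with equilibrium constraints and proved that penalizing the complementarity constraint is exact once the penalty parameter is large. Alternating minimization of the penalty problem, with parameters $0<\rho_0\le\rho_1\le\cdots$, gives their exact penalty decomposition method: $T_0=\emptyset$ and, for $k\ge1$,
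\begin{equation}\label{EPD}
 x^{k}\in\mathop{\arg\min}_{x\in\R^n}\Big\{\sum_{i\notin T_{k-1}}|x_i|:\ Ax=b\Big\},
 \qquad T_k=\big\{i:\ |x_i^k|>1/\rho_{k-1}\big\}.
\end{equation}
They take $\rho_k=\sigma^k\rho_0$ with a ratio $\sigma>1$ and stop when $\sum_{i\notin T_k}|x_i^k|\le{\rm tol}$. By \cite[Theorem 3.2]{BLP14}, this takes at most $\lceil\ln(n/({\rm tol}\cdot\rho_0))/\ln\sigma\rceil$ iterations. By \cite[Theorem 3.3]{BLP14}, the method finds $x^*$ if one of its weight vectors satisfies a null space condition. The first result improves as $\sigma$ grows, while the second puts no restriction on $\sigma$ and does not say when such weights appear. This leaves open how fast the penalty parameter may be increased, and whether another update could do with fewer subproblems. We study (\ref{EPD}) with exactly solved subproblems and without the stopping test, so that our negative results hold for every tolerance (see Remark \ref{rem-stop} for the positive ones).

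\medskip

The first iteration of (\ref{EPD}) is $l_1$-norm minimization, which needs about $2s\ln(n/m)$ measurements \cite{DT09}. The later ones are close to reweighted $l_1$-norm minimization \cite{CWB08}, iterative support detection \cite{WY10} and multi-stage convex relaxation \cite{Zhang10}. For proportional dimensions and suitable random magnitudes, Khajehnejad et al.\ \cite{KXAH11} proved that a second weighted problem strictly improves the recovery threshold, without determining the new threshold. Davies and Gribonval \cite{DG09} constructed worst-case matrices on which reweighting fails. Geometric continuation has sufficient conditions for convergence in proximal gradient and thresholding methods \cite{XZ13,JJL17}, and the gradual sharpening of a nonconvex penalty has been examined with tools of statistical mechanics \cite{SO19,MRO26}. We know of no earlier sharp relation between the number of measurements and either the continuation ratio or the number of weighted $l_1$-norm subproblems.

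\medskip

In this paper we establish both relations. Let $\xi_1\ge\cdots\ge\xi_s>0$ be the nonzero magnitudes of $x^*$, and define its effective sparsity by
\begin{equation}\label{kappa}
 \kappa:=\max_{1\le j\le s}\ \frac{\xi_j^2+\cdots+\xi_s^2}{\xi_j^2}.
\end{equation}
For fixed $\sigma>1$ and $\eps>0$, and for $\rho_0\le1/\xi_1$, we show that the method recovers $x^*$ with probability tending to one if
\begin{equation}\label{main}
 m\ge(1+\eps)\,(1+2\ln\sigma)\cdot2\kappa\ln(n/m)
\end{equation}
(Theorem \ref{thm-geo}). Our main result is that the factor $1+2\ln\sigma$ is best possible. If $m/\ln n\to\infty$ and $m=n^{o(1)}$, then there are exponentially decaying signals which satisfy (\ref{main}) with $1-\eps$ in place of $1+\eps$, but which the method with ratio $\sigma$ never reaches, from any initial parameter and in any number of iterations (Theorem \ref{thm-crit} and Corollary \ref{cor-sharp}). For the ratio $\sigma=2$ used in the experiments of \cite{BLP14}, this worst-case factor is about $2.39$.

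\medskip

The failure has two causes. The method can arrive at $x^*$ only while its penalty parameter is at most $m/\xi_s$, and no reweighting method (in the sense of Definition \ref{def-rw}) can uncover the components of $x^*$ fast enough to meet that deadline. The second fact has a sharp form for every signal. We define an explicit quantity $\kappa_N$, decreasing from $\kappa_1=s$ to $\kappa_s=\kappa$, and prove that $2\kappa_N\ln(n/m)$ is the threshold for recovery by reweighting methods within $N$ iterations, as long as $s\ln(2N)=o(m)$. It is attained by (\ref{EPD}) with penalty parameters that depend on the magnitudes of $x^*$ (Theorems \ref{thm-lower} and \ref{thm-upper}).

\medskip

Several ideas below come from other settings. The quantity $\kappa$ is essentially the reciprocal of the signal-to-interference ratio that Fletcher, Rangan and Goyal \cite{FRG12} use in a sufficient condition for a greedy detector which knows the order of the magnitudes. Exponential profiles are extremal there, and they are decoded at a constant speed in sparse superposition codes \cite{RGV17}. Our function $\Gamma$ in (\ref{Gamma}) was suggested by the state evolution of message passing \cite{DMM09}; see \cite{Tak24} for sublinear sparsity. Our lower bound combines dual certificates of restricted problems \cite{Wain09} with auxiliary runs from which part of the data is left out \cite{TG07,MWCC20}. Here the columns are left out in pairs, which lets us treat a growing number of linear programs that all use the same matrix.

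\medskip

In what follows we write
\[
 L:=\ln(n/m)\quad{\rm and}\quad \mu:=\frac{m}{2L}.
\]
The components are numbered so that the support of $x^*$ is $S=\{1,\ldots,s\}$ and $|x_i^*|=\xi_i$, and $\oS$ is the complement of $S$. The columns of $A$ are $a_1,\ldots,a_n$, and $A_I$ and $x_I$ are the restrictions to an index set $I$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $\Pi$ for the orthogonal projector onto the range of $A_S$. An event holds with high probability (w.h.p.) if its probability tends to one, and ``fixed'' means independent of $n$.

\section{Effective sparsity and Gaussian estimates}\label{sec2}

This section collects the facts about $x^*$ and $A$ on which both bounds rest. For $\tau'\in(0,\infty]$ and $\tau\in(0,\infty)$, let
\begin{equation}\label{Gamma}
 \Gamma(\tau',\tau):=\sum_{i\in S:\ \xi_i<\tau'}\min\{1,\xi_i^2/\tau^2\}.
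\end{equation}
Informally, when the components of magnitude at least $\tau'$ are unpenalized, one more subproblem finds those of magnitude at least $\tau$ if $\Gamma(\tau',\tau)<\mu$. With $\Xi:=\{\xi_1,\ldots,\xi_s\}$, we therefore set
\begin{equation}\label{kappaN}
 \kappa_N:=\min\Big\{\max_{1\le k\le N}\Gamma(\tau_{k-1},\tau_k):\
 \infty=\tau_0>\tau_1\ge\cdots\ge\tau_N=\xi_s,\ \ \tau_1,\ldots,\tau_N\in\Xi\Big\}.
\end{equation}
Clearly $\kappa_1=s$, and $\kappa_N$ is nonincreasing in $N$ because $\Gamma(\xi_s,\xi_s)=0$. From (\ref{kappa}) we also have
\begin{equation}\label{energy}
 E(r):=\sum_{i\in S:\ \xi_i\le r}\xi_i^2\le\kappa r^2\qquad\forall\,r>0 .
\end{equation}

\begin{lemma}\label{lem-kappa}
We have $\kappa_N\ge\kappa$, with equality for $N\ge s$. Moreover, $\Gamma(\sigma\tau,\tau)\le(1+2\ln\sigma)\kappa$ for all $\tau>0$ and $\sigma>1$.
\end{lemma}
\begin{proof}
Given a sequence in (\ref{kappaN}) and $j\in S$, choose $k$ with $\tau_k\le\xi_j<\tau_{k-1}$. Then $\Gamma(\tau_{k-1},\tau_k)\ge\sum_{i\ge j}\xi_i^2/\xi_j^2$, and so $\kappa_N\ge\kappa$. If $\tau_1>\tau_2>\cdots$ lists all of $\Xi$, then $\Gamma(\tau_{k-1},\tau_k)=E(\tau_k)/\tau_k^2\le\kappa$, which gives the equality. For $0<\xi\le\sigma\tau$,
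\[
 \min\{1,\xi^2/\tau^2\}=\frac{\xi^2}{(\sigma\tau)^2}+\int_{\max\{\xi,\tau\}}^{\sigma\tau}\frac{2\xi^2}{r^3}\,dr .
\]
Summing over the components and using (\ref{energy}), we get
$\Gamma(\sigma\tau,\tau)\le E(\sigma\tau)/(\sigma\tau)^2+\int_\tau^{\sigma\tau}2E(r)r^{-3}dr\le(1+2\ln\sigma)\kappa$.
\end{proof}

The minimum in (\ref{kappaN}) can be located greedily. For $\nu>0$, the {\em $\nu$-greedy sequence} is given by $\tau_0=\infty$ and $\tau_k=\phi(\tau_{k-1})$, where
\[
 \phi(\tau):=\min\big(\{\tau\}\cup\{\xi\in\Xi:\ \Gamma(\tau,\xi)\le\nu\}\big).
\]

\begin{lemma}\label{lem-greedy}
The $\nu$-greedy sequence has the following properties.
\begin{description}
\item[(a)] If $k\ge1$ and $\xi_j<\tau_k$, then $\Gamma(\tau_{k-1},\xi_j)>\nu$.
\item[(b)] $\tau_N=\xi_s$ if and only if $\kappa_N\le\nu$.
\item[(c)] Let $\nu>\kappa$ and let $M\ge1+4\kappa/(\nu-\kappa)$ be an integer. If $k\ge1$ and $\tau_{k+M-1}>\xi_s$, then $\tau_{k+M}\le\tau_k/2$.
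\end{description}
\end{lemma}
\begin{proof}
Part (a) holds by the definition of $\phi$.

(b) The map $\phi$ is nondecreasing. By induction, the greedy sequence lies below every sequence in (\ref{kappaN}) of value at most $\nu$, and hence $\kappa_N\le\nu$ implies $\tau_N=\xi_s$. Conversely, the greedy sequence is constant after its first repetition. If $\tau_N=\xi_s$, it thus decreases strictly until it equals $\xi_s$, and each of its steps has $\Gamma(\tau_{k-1},\tau_k)\le\nu$.

(c) Note that $\tau_1<\infty$, since $\Gamma(\infty,\xi_1)\le\kappa$. Let $k<l<k+M$ and let $\xi_j$ be the largest magnitude below $\tau_l$. By (a) and (\ref{energy}),
\[
 \nu<\Gamma(\tau_{l-1},\xi_j)\le|\{i:\ \tau_l\le\xi_i<\tau_{l-1}\}|+\kappa .
\]
So more than $4\kappa$ indices have their magnitude in $[\tau_{k+M-1},\tau_k)$. By (\ref{energy}), at most $4\kappa$ indices have their magnitude in $[\tau_k/2,\tau_k]$. Therefore $\tau_{k+M}\le\tau_{k+M-1}<\tau_k/2$.
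\end{proof}

We use three standard tools. A $\Theta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\Theta^2))$. For an $m_1\times m_2$ matrix $G$ of independent $N(0,1)$ entries, $\E\|G\|\le\sqrt{m_1}+\sqrt{m_2}$ and $\E\min_{\|x\|=1}\|Gx\|\ge\sqrt{m_1}-\sqrt{m_2}$. For these two facts see \cite{DS01}. The third is Gordon's comparison \cite{Gor88}, in the form given in \cite{TOH15}: if $\mathcal X$ and $\mathcal Y$ are compact, $\psi$ is continuous and ${\bf g},{\bf h}$ are independent standard Gaussian vectors, then for every $t\in\R$,
\begin{align}\label{gordon}
 &\PP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\lla y,Gx\rla+\psi(x)\big\}<t\Big)\nonumber\\
 &\qquad\le2\,\PP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\|x\|\lla{\bf g},y\rla+\|y\|\lla{\bf h},x\rla+\psi(x)\big\}\le t\Big).
\end{align}
Part (b) of the next lemma is the quotient property of Gaussian matrices (see \cite{Woj10}), which we need with its sharp constant.

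\begin{lemma}\label{lem-gauss}
Fix $\eta,\beta\in(0,1)$ and a positive integer $q$. W.h.p., the following hold.
\begin{description}
\item[(a)] $(1-\eta)\|z\|\le\|A_Sz\|\le(1+\eta)\|z\|$ for all $z\in\R^s$.
\item[(b)] $\|y\|\le(1+\eta)\sqrt\mu\,\|A_{\oS}^Ty\|_\infty$ for all $y\in\R^m$.
\item[(c)] For all $F\subseteq\oS$ with $|F|\le\beta^2\mu$ and all $Z\in\R^{s\times q}$,
\[
 \|A_F\|\le1+2\beta\quad{\rm and}\quad\|A_F^TA_SZ\|_{\rm HS}\le2\beta\|Z\| .
\]
\item[(d)] For all $u,w\in\R^{\oS}$ such that $A_{\oS}u$ lies in the range of $A_S$,
\[
 (1-\eta)\big(\|u\|+\|\Pi A_{\oS}w\|\big)\le\frac1{\sqrt\mu}\sum_{i\in\oS}\sqrt{u_i^2+w_i^2}+\eta\|w\| .
\]
\end{description}
\end{lemma}
\begin{proof}
Part (a) follows from $s=o(m)$ and the first two tools.

\medskip\noindent
(b) Apply (\ref{gordon}) with $G=\sqrt mA_{\oS}^T$, $\psi=0$, the unit sphere of $\R^m$ as $\mathcal X$, and $\mathcal Y=\{u:\|u\|_1\le1,\ \|u\|\le m^{-1/2}\}$. The min-max on the left is at most $\min_{\|x\|=1}\|Gx\|_\infty$. On the right, choose the point of $\mathcal Y$ with entries ${\rm sign}({\bf g}_i)/m$ at the $m$ largest $|{\bf g}_i|$. The min-max there is thus at least the $m$th largest $|{\bf g}_i|$ minus $\|{\bf h}\|/\sqrt m$. For fixed $c\in(0,1)$, the number of $i$ with $|{\bf g}_i|>c\sqrt{2L}$ is binomial with mean $m\exp((1-c^2+o(1))L)$, so it exceeds $m$ w.h.p. Also $\|{\bf h}\|\le2\sqrt m$ w.h.p. Hence $\min_{\|x\|=1}\|Gx\|_\infty\ge c\sqrt{2L}-2$ w.h.p., and (b) follows on taking $c$ close to $1$, since $L\to\infty$.

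\medskip\noindent
(c) It suffices to consider sets of size $f=\lfloor\beta^2\mu\rfloor\ge1$. Their number is at most $(en/(\beta^2\mu))^{\beta^2\mu}=\exp((\frac12+o(1))\beta^2m)$. Condition on $A_S$, and let the columns of $Q$ be an orthonormal basis of its range. The quantities
\[
 \sqrt m\,\|A_F\|\quad{\rm and}\quad\max\big\{\sqrt m\,\|A_F^TQZ'\|_{\rm HS}:\ Z'\in\R^{s\times q},\ \|Z'\|\le1\big\}
\]
are $1$-Lipschitz functions of $\sqrt mA_F$. Their means are at most $\sqrt m+\sqrt f$ and $\sqrt q(\sqrt f+\sqrt s)$, respectively. Each exceeds its mean by $\frac32\beta\sqrt m$ with probability at most $\exp(-\frac98\beta^2m)$. Take a union bound over $F$, write $A_SZ=Q(Q^TA_SZ)$, and use $f+s=o(m)$ together with $\|A_S\|\to1$ in probability.

\medskip\noindent
(d) Condition on $A_S$ again, and let the columns of $Q_\perp$ be an orthonormal basis of the orthogonal complement of its range. Fix a unit vector $d$ in the range. Then $G=\sqrt mQ_\perp^TA_{\oS}$ and ${\bf h}'=\sqrt mA_{\oS}^Td$ are independent and have independent $N(0,1)$ entries. Put
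\[
 \psi(u):=\min_{\|w\|\le1}\Big\{\sqrt{2L}\sum_{i\in\oS}\sqrt{u_i^2+w_i^2}-\lla{\bf h}',w\rla\Big\}-\sqrt m\,\|u\| ,
\]
and apply (\ref{gordon}) conditionally on ${\bf h}'$, with the unit ball of $\R^{\oS}$ as $\mathcal X$ and the unit sphere of $\R^{m-s}$ as $\mathcal Y$. By the Cauchy--Schwarz inequality, the min-max on the right is at least $-D$, where
\[
 D:=(\sqrt m-\|{\bf g}\|)_++\sqrt2\,H,\qquad
 H^2:=\sum_{i\in\oS}\Big(\sqrt{{\bf h}_i^2+({\bf h}_i')^2}-\sqrt{2L}\Big)_+^2 .
\]
We have $\E H^2\le n\int_0^\infty2t\exp(-(\sqrt{2L}+t)^2/2)\,dt\le m/L$. Thus $D$ is a $\sqrt3$-Lipschitz function of $({\bf g},{\bf h},{\bf h}')$ with mean $o(\sqrt m)$. For large $n$, it follows that $\min_{\|u\|\le1}\{\|Gu\|+\psi(u)\}\ge-\eta\sqrt m$ except with probability $2\exp(-\eta^2m/7)$. By homogeneity, in that case all $u,w$ with $Gu=0$ satisfy
\[
 \|u\|+\lla d,A_{\oS}w\rla\le\frac1{\sqrt\mu}\sum_{i\in\oS}\sqrt{u_i^2+w_i^2}+\eta\max\{\|u\|,\|w\|\}.
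\]
Let $d$ run through an $\eta$-net of the unit sphere of the range of $A_S$ with at most $(3/\eta)^s=\exp(o(m))$ points. The maximum of $\lla d,A_{\oS}w\rla$ over the net is at least $(1-\eta)\|\Pi A_{\oS}w\|$, and a union bound gives (d).
\end{proof}

\section{Lower bound for reweighted $l_1$-norm methods}\label{sec3}

In this section we limit the progress that a sequence of weighted $l_1$-norm problems can make. For $v\in[0,1]^n$, such a problem and its linear programming dual are
\begin{equation}\label{PD}
 \min_{x\in\R^n}\big\{\lla v,|x|\rla:\ Ax=b\big\}
 \quad{\rm and}\quad
 \max_{y\in\R^m}\big\{\lla b,y\rla:\ |\lla a_i,y\rla|\le v_i\ \ \forall i\big\}.
\end{equation}
Both have solutions, and every pair of solutions satisfies
\begin{equation}\label{CS}
 \lla a_i,y\rla x_i=v_i|x_i|\qquad\forall i .
\end{equation}

\begin{definition}\label{def-rw}
A reweighting method starts from the weights $v^0=(1,\ldots,1)$. For $k\ge1$, it takes as $x^k$ the solution of least Euclidean norm of the first problem in (\ref{PD}) with $v=v^{k-1}$. It then chooses $v^k\in[0,1]^n$ as a Borel function of $(b,x^1,\ldots,x^k)$, subject to the condition that $v_i^k=1$ whenever $x_i^1=\cdots=x_i^k=0$.
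\end{definition}

The functions in this definition may depend on $n$, on $k$ and even on $x^*$. After a rescaling of the weights, the definition covers the method of \cite{CWB08}, the thresholding rules of \cite{WY10} and the two-step method of \cite{KXAH11}. The next lemma shows that it covers (\ref{EPD}), in which there is no choice among minimizers to be made.

\begin{lemma}\label{lem-generic}
Almost surely, any $m$ columns of $A$ are linearly independent and, for every penalty sequence, each subproblem in (\ref{EPD}) has a unique solution, which has at most $m$ nonzero components.
\end{lemma}
\begin{proof}
The first claim is standard. If $|J|=m+1$, the range of $A_J^T$ is a uniformly distributed hyperplane. So almost surely, for no such $J$ does it contain a nonzero vector with entries in $\{0,\pm1\}$. Suppose that $|T_{k-1}|\le m$, let $y$ solve the dual of the $k$th subproblem, and put $I=T_{k-1}\cup\{i:|\lla a_i,y\rla|=1\}$. If $I$ contained a set $J$ of size $m+1$, then $A_J^Ty$ would be such a vector. Hence $|I|\le m$. By (\ref{CS}) every solution is supported in $I$, so the solution is unique and $|T_k|\le m$. The lemma follows by induction.
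\end{proof}

The following proposition is the core of all our negative results. Its proof shows that, apart from a few exceptions, the $k$th iterate vanishes on all but the $h_k$ largest components of $x^*$.

\begin{proposition}\label{prop-speed}
Fix $\eps>0$. Let $N\ge1$, the integers $0=h_0\le h_1\le\cdots\le h_N<s$ and the number $K$ be deterministic, possibly depending on $n$. For $1\le k\le N$, define $\alpha^k\in\R^s$ by
\[
 \alpha_l^k=0\ \ {\rm if}\ l\le h_{k-1},\qquad
 \alpha_l^k=\min\{1,\xi_l/\xi_{h_k+1}\}\ \ {\rm if}\ l>h_{k-1}.
\]
Suppose that $\|\alpha^k\|^2\ge(1+\eps)\mu$ and $\|\alpha^k\|_1^2\le K\|\alpha^k\|^2$ for all $k$, and that $K\ln(2N)=o(m)$. Then, for any given reweighting method, w.h.p.\ $x_s^1=\cdots=x_s^N=0$.
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1)$ with $(1+\eta)(1+3\eta)<(1-\eta)\sqrt{1+\eps}$. For $W\subseteq S$ with one or two elements, let the {\em $W$-run} be the method executed with the same $b$ and the same rules for the weights, but with the additional constraint $x_W=0$ in each subproblem. These subproblems are almost surely feasible, as $n-2\ge m$. Their duals are as in (\ref{PD}) with the constraints indexed by $W$ removed. Let $y^{k,W}$ be the dual solution of least norm for the $k$th subproblem of the $W$-run. It is a Borel function of $b$ and the columns outside $W$.

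For distinct $i,l\in S$, the vector
\[
 a_{il}:=\frac{x_l^*a_i-x_i^*a_l}{\sqrt{\xi_i^2+\xi_l^2}}
\]
has the law $N(0,I/m)$ and is independent of the family formed by $x_i^*a_i+x_l^*a_l$ and the other columns. This family determines $b$, and hence $y^{k,\{i,l\}}$. Put
\[
 X_{il}^k:=|\lla a_{il},y^{k,\{i,l\}}\rla|\big/\|y^{k,\{i,l\}}\|,
\]
with the conventions $0/0=0$ and $X_{ii}^k=0$. Then $\E\exp(m(X_{il}^k)^2/4)\le\sqrt2$. By Jensen's inequality, the same bound holds for the average $\sum_l\alpha_l^kX_{il}^k/\|\alpha^k\|_1$ in place of $X_{il}^k$. Consequently, each $i\in S$ belongs to the exceptional set
\[
 \CE:=\Big\{i\in S:\ \sum_{l\in S}\alpha_l^kX_{il}^k>\eta\|\alpha^k\|\ \ {\rm for\ some}\ k\le N\Big\}
\]
with probability at most $\pi_n:=\sqrt2N\exp(-\eta^2m/(4K))$. Our assumption gives $N\pi_n\to0$. By Markov's inequality and a union bound over $k$, w.h.p.
\begin{equation}\label{except}
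 s\notin\CE\quad{\rm and}\quad\sum_{l\in\CE}(\alpha_l^k)^2\le\eta\|\alpha^k\|^2\quad{\rm for\ all}\ k\le N.
\end{equation}

Assume (\ref{except}) and Lemma \ref{lem-gauss}(a),(b). We claim that $x_i^k=0$ whenever $k\le N$, $h_k<i\le s$ and $i\notin\CE$. The case $i=s$ is the desired result. Suppose that the claim fails for a pair $(k,i)$ with $k$ minimal, and put $U:=\{h_{k-1}+1,\ldots,s\}\setminus\CE$. Then $i\in U$ and $x^1,\ldots,x^{k-1}$ vanish on $U$. A least-norm solution that vanishes on $W$ is also the least-norm solution under the constraint $x_W=0$. By induction, every $W$-run with $W\subseteq U$ therefore has the iterates $x^1,\ldots,x^{k-1}$, and its $k$th subproblem has the weights $v^{k-1}$. These weights equal $1$ on $U$.

Let $y:=y^{k,\{i\}}$ and $g:=A_S^Ty$. Since $\|A_{\oS}^Ty\|_\infty\le1$, we have $\|y\|\le(1+\eta)\sqrt\mu$. Moreover $|g_i|\ge1$. Otherwise $y$ would be feasible, hence optimal, for the dual of the unrestricted subproblem, and (\ref{CS}) would give $x_i^k=0$. We now show that
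\begin{equation}\label{pair}
 \alpha_l^k\le|g_l|+\sqrt2\,\|y\|X_{il}^k\qquad\forall\,l\in U .
\end{equation}
This is clear if $|g_l|\ge1$. If $|g_l|<1$, then $l\ne i$ and the $l$th dual constraint is inactive at $y$. It follows that $y=y^{k,\{i,l\}}$. Indeed, if not, a short move from $y$ towards $y^{k,\{i,l\}}$ would stay feasible in the dual of the $\{i\}$-run, and would either raise the objective, or keep the objective and lower the norm. With $r:=\xi_l/\xi_i$, the definition of $a_{il}$ and $|g_i|\ge1$ now yield
\[
 r\le|g_l|+\sqrt{1+r^2}\,\|y\|X_{il}^k .
\]
Dividing by $\max\{1,r\}$ and noting that $\alpha_l^k\le\min\{1,r\}$ because $i>h_k$, we obtain (\ref{pair}).

Multiply (\ref{pair}) by $\alpha_l^k$ and sum over $U$. By (\ref{except}), $i\notin\CE$ and $\|g\|\le(1+\eta)\|y\|$,
\[
 (1-\eta)\|\alpha^k\|^2\le\|\alpha^k\|\big(\|g\|+\sqrt2\,\eta\|y\|\big)\le(1+3\eta)(1+\eta)\sqrt\mu\,\|\alpha^k\| .
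\]
This contradicts $\|\alpha^k\|^2\ge(1+\eps)\mu$ and the choice of $\eta$.
\end{proof}

Choosing the $h_k$ greedily, we get a lower bound for every signal.

\begin{theorem}\label{thm-lower}
Assume (\ref{regime}), fix $\eps>0$, and let $N=N(n)$ satisfy $s\ln(2N)=o(m)$. If
\[
 2\kappa_N\ln(n/m)\ge(1+\eps)m,
\]
then, for any given reweighting method, w.h.p.\ none of $x^1,\ldots,x^N$ equals $x^*$.
\end{theorem}
\begin{proof}
Let $\{\tau_k\}$ be the $\nu$-greedy sequence for $\nu=(1+\eps/2)\mu<\kappa_N$, and put $h_k=|\{i\in S:\xi_i\ge\tau_k\}|$. By Lemma \ref{lem-greedy}(b), $h_N<s$. By Lemma \ref{lem-greedy}(a), $\|\alpha^k\|^2=\Gamma(\tau_{k-1},\xi_{h_k+1})>\nu$. Proposition \ref{prop-speed} applies with $\eps/2$ in place of $\eps$ and $K=s$.
\end{proof}

\section{Recovery by the exact penalty decomposition method}\label{sec4}

We next show that (\ref{EPD}) can advance as fast as Section \ref{sec3} permits. We begin with one subproblem. If few false indices are unpenalized, its solution is close to a soft thresholding of the penalized components of $x^*$, and its false part is close to a vector of correlations.

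\begin{lemma}\label{lem-step}
There is an absolute constant $C_0$ with the following property. Let $0<\beta\le1/16$, and suppose that the statements of Lemma \ref{lem-gauss} hold with $\eta=\beta^3$ and some $q$. Let $T$ be an index set such that $F:=T\setminus S$ has at most $\beta^2\mu$ elements, and let $x$ minimize $\sum_{i\notin T}|x_i|$ subject to $Ax=b$. Put
\[
 z:=(x^*-x)_S,\qquad u:=x_{\oS},\qquad\theta:=\|A_Sz\|/\sqrt\mu .
\]
Let $\omega\in\R^{\oS}$ equal $A_F^TA_Sz$ on $F$ and zero elsewhere. Let $\oz_i:={\rm sign}(x_i^*)\min\{\xi_i,\theta\}$ for $i\in S\setminus T$ and $\oz_i:=0$ for $i\in S\cap T$. Then
\begin{equation}\label{step}
 \|u-\omega\|^2\le C_0\beta^3\mu\theta^2\quad{\rm and}\quad\|z-\oz\|^2\le C_0\beta^2\mu\theta^2 .
\end{equation}
Moreover, $x=x^*$ if $\theta=0$, and otherwise
\begin{equation}\label{load}
 \sum_{i\in S\setminus T}\min\{1,\xi_i^2/\theta^2\}\ge(1-C_0\beta)\mu .
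\end{equation}
\end{lemma}
\begin{proof}
In this proof $C$ denotes absolute constants. Let $y$ be a dual solution and $g:=A_S^Ty$. Then $A_T^Ty=0$, and $\|y\|\le(1+\eta)\sqrt\mu$ by Lemma \ref{lem-gauss}(b). Let $w$ be obtained from $u$ by setting the components in $F$ to zero, and put $\lambda:=\|w\|_1/\sqrt\mu$. From $A_{\oS}u=A_Sz$ and (\ref{CS}),
\begin{equation}\label{lam}
 \sqrt\mu\,\lambda=\lla y,A_Sz\rla=\lla g,z\rla=\lla y,A_Sz-A_F\omega_F\rla .
\end{equation}
In particular, $\lambda\le(1+\eta)\|A_Sz\|$. Since $\|u_F\|_1\le\beta\sqrt\mu\|u\|$, Lemma \ref{lem-gauss}(d) for the pair $(u,0)$ gives $(1-\eta)\|u\|\le\lambda+\beta\|u\|$, and so $\|u\|\le2\|A_Sz\|$. If $\theta=0$, then $z=0$ and $u=0$, and we are done. Otherwise we rescale $x^*$ and $x$ so that $\|A_Sz\|=1$, that is, $\mu\theta^2=1$.

By Lemma \ref{lem-gauss}(a),(c), $\|\omega\|\le2\beta\|z\|\le3\beta$. The last expression in (\ref{lam}) then gives
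\begin{equation}\label{lam-up}
 \lambda^2\le(1+\eta)^2\big(1-2\|\omega\|^2+(1+2\beta)^2\|\omega\|^2\big)\le1-\|\omega\|^2+C\beta^3 .
\end{equation}
For a bound in the other direction, take $c_1,c_2\ge0$ with $c_1^2+c_2^2=1$ and apply Lemma \ref{lem-gauss}(d) to the pair $(c_1u,c_2w)$. The sum of square roots equals $\|w\|_1+c_1\|u_F\|_1$, and $\|w\|\le2$. Therefore
\[
 (1-\eta)\big(c_1(1-2\beta)\|u\|+c_2\|\Pi A_{\oS}w\|\big)\le\lambda+2\eta .
\]
Maximize over $(c_1,c_2)$ and square. Since $\|\Pi A_{\oS}w\|\ge|\lla A_Sz,A_{\oS}w\rla|=|1-\lla\omega,u\rla|$, we arrive at
\begin{equation}\label{lam-low}
 (1-4\beta)\|u\|^2+1-2\lla\omega,u\rla\le\lambda^2+C\beta^3 .
\end{equation}
Together, (\ref{lam-up}) and (\ref{lam-low}) give $\|u-\omega\|^2\le4\beta\|u\|^2+C\beta^3$. As $\|u\|^2\le2\|u-\omega\|^2+18\beta^2$ and $8\beta\le1/2$, the first inequality in (\ref{step}) follows.

We now know that $\|u\|\le C\beta$, so (\ref{lam-low}) implies $\lambda\ge1-C\beta^2$. By (\ref{lam}) and Lemma \ref{lem-gauss}(a),
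\[
 \|z-\theta g\|^2=\|z\|^2-2\lambda+\|g\|^2/\mu\le(1-\eta)^{-2}-2\lambda+(1+\eta)^4\le C\beta^2 .
\]
For $i\in S\cap T$ we have $\theta g_i=0=\oz_i$. For $i\in S\setminus T$, the numbers $\theta g_i$ and $\oz_i$ are subgradients of $\theta|\cdot|$ at $x_i^*-z_i$ and $x_i^*-\oz_i$, respectively. Monotonicity gives $(\theta g_i-\oz_i)(\oz_i-z_i)\ge0$, so that $\oz_i$ lies between $z_i$ and $\theta g_i$. Hence $\|z-\oz\|\le\|z-\theta g\|$, which is the second inequality in (\ref{step}). Finally, $\|\oz\|\ge\|z\|-C\beta\ge(1+\eta)^{-1}-C\beta$, and the left side of (\ref{load}) equals $\mu\|\oz\|^2$.
\end{proof}

The lemma allows each iteration to admit some new false indices into $T_k$. Because the number of iterations is unbounded, we must also show that these indices leave again. They do so because the errors at distant iterations are nearly orthogonal, and few columns can be correlated with many of them.

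\begin{proposition}\label{prop-track}
Fix $\eps\in(0,1)$ and a positive integer $M$. W.h.p., the following is true for every finite or infinite sequence $\infty=\tau_0>\tau_1\ge\tau_2\ge\cdots$ of positive numbers that satisfies
\begin{equation}\label{admissible}
 \Gamma(\tau_{k-1},\tau_k)\le(1-\eps)\mu\quad{\rm and}\quad\tau_{k+M}\le\tau_k/2
\end{equation}
for all $k\ge1$ for which the respective terms are defined. If (\ref{EPD}) is run with $\rho_{k-1}=8/(\eps\tau_k)$, then $x^k=x^*$ whenever $\tau_k\le\xi_s$.
\end{proposition}
\begin{proof}
Here $C$ denotes constants that depend only on $\eps$ and $M$. We shall choose a large $q$ and then a small $\beta$, also depending only on $\eps$ and $M$, and we work on the event of Lemma \ref{lem-gauss} with $\eta=\beta^3$. Define
\[
 F_k:=T_k\setminus S\quad{\rm and}\quad B_k:=\{i\in S\setminus T_k:\ \xi_i\ge\tau_k\}.
\]
With $C_1:=64C_0/\eps^2$, we prove by induction that
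\begin{equation}\label{invariant}
 |B_k|\le C_1\beta^2\mu\quad{\rm and}\quad|F_k|\le\beta^2\mu .
\end{equation}
Both sets are empty for $k=0$. Suppose that (\ref{invariant}) holds for all indices below $k$. Then Lemma \ref{lem-step} applies to the $j$th subproblem for each $1\le j\le k$, and we denote its quantities by $z^j,\oz^j,u^j,\omega^j$ and $\theta_j$.

We first treat the true components. Every $i\in S\setminus T_{j-1}$ has $\xi_i<\tau_{j-1}$ or lies in $B_{j-1}$. Hence
\begin{equation}\label{load2}
 \sum_{i\in S\setminus T_{j-1}}\min\{1,\xi_i^2/\tau_j^2\}\le(1-\eps+C_1\beta^2)\mu .
\end{equation}
If $\theta_j>0$, then (\ref{load}) and (\ref{load2}) give $1-C_0\beta\le\max\{1,\tau_j^2/\theta_j^2\}(1-\eps+C_1\beta^2)$. For small $\beta$ this forces $\theta_j^2\le(1-\eps/2)\tau_j^2$. So in all cases
\begin{equation}\label{theta}
 \theta_j\le(1-\eps/4)\tau_j\qquad(1\le j\le k).
\end{equation}
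If $\tau_k\le\xi_s$, the left side of (\ref{load2}) with $j=k$ is $|S\setminus T_{k-1}|$. Then (\ref{load}) is impossible for small $\beta$, and $x^k=x^*$. Thus the proposition will follow once the induction is complete. Each $i\in B_k$ has $|z_i^k|\ge(1-\eps/8)\tau_k$, whereas $|\oz_i^k|\le(1-\eps/4)\tau_k$. So (\ref{step}) gives $|B_k|(\eps\tau_k/8)^2\le C_0\beta^2\mu\tau_k^2$, which is the first half of (\ref{invariant}).

We turn to the false components. If $i\in F_j\setminus F_{j-1}$, then $|u_i^j|>\eps\tau_j/8$ and $\omega_i^j=0$. By (\ref{step}) and (\ref{theta}), $|F_j\setminus F_{j-1}|\le C\beta^3\mu$ for $1\le j\le k$. Let $F^\circ:=F_{k-q}\cap\cdots\cap F_k$ if $k>q$, and $F^\circ:=\emptyset$ otherwise. An element of $F_k\setminus F^\circ$ has entered during the last $q$ iterations, so that
\begin{equation}\label{births}
 |F_k|\le|F^\circ|+Cq\beta^3\mu .
\end{equation}
To bound $|F^\circ|$ when $k>q$, let $Z$ have the columns $\zeta^j:=z^j/(\sqrt\mu\,\tau_j)$ for $k-q<j\le k$. By (\ref{theta}) and Lemma \ref{lem-gauss}(a), $\|\zeta^j\|\le2$. Take two such indices $j<l$ and put $P:=\{i\in S:\xi_i<\tau_{l-1}\}$. Outside $P$, the vector $\oz^l$ is supported in $B_{l-1}$ and its entries are at most $\tau_l$ in magnitude. On $P$,
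\[
 \|\oz_P^j\|^2\le\sum_{i\in P}\xi_i^2\le\tau_{l-1}^2\,\Gamma(\tau_{l-1},\tau_l)\le\mu\tau_{l-1}^2 .
\]
With (\ref{step}), these facts give $\|\zeta^l_{S\setminus P}\|\le C\beta$ and $\|\zeta_P^j\|\le\tau_{l-1}/\tau_j+C\beta$. By (\ref{admissible}),
\[
 |\lla\zeta^j,\zeta^l\rla|\le2\cdot2^{-\lfloor(l-1-j)/M\rfloor}+C\beta .
\]
Bounding $\|Z^TZ\|$ by its largest absolute row sum, we get $\|Z\|^2\le C(1+q\beta)$.

For $k-q<j\le k$ we have $F^\circ\subseteq F_{j-1}\cap F_j$. On $F^\circ$, therefore, $\omega^j$ equals $A_{F^\circ}^TA_Sz^j$ and the entries of $u^j$ exceed $\eps\tau_j/8$ in magnitude. By (\ref{step}),
\[
 (\eps/8)^2|F^\circ|\le\|u_{F^\circ}^j\|^2/\tau_j^2\le2\mu\|A_{F^\circ}^TA_S\zeta^j\|^2+2C_0\beta^3\mu .
\]
Average over these $q$ values of $j$ and use Lemma \ref{lem-gauss}(c), which applies since $F^\circ\subseteq F_{k-1}$. This gives $|F^\circ|\le C\beta^2\mu(q^{-1}+\beta)$. By (\ref{births}), $|F_k|\le C_2\beta^2\mu(q^{-1}+q\beta)$, where $C_2$ depends only on $\eps$ and $M$. Choosing $q\ge2C_2$, and then $\beta\le1/(2C_2q)$ small enough for the earlier steps, we obtain the second half of (\ref{invariant}).
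\end{proof}

\begin{remark}\label{rem-stop}
{\rm In this setting the stopping test of \cite{BLP14} cannot return a poor point. If $\sum_{i\notin T_k}|x_i^k|\le{\rm tol}$, then $\|u^k\|_1\le{\rm tol}+\beta\sqrt\mu\|u^k\|$ by (\ref{invariant}). Lemma \ref{lem-gauss}(d) for the pairs $(u^k,0)$ and $(0,u^k)$, together with Lemma \ref{lem-gauss}(a), then gives $\|x^k-x^*\|\le2\,{\rm tol}/\sqrt\mu$.}
\end{remark}

We can now match Theorem \ref{thm-lower}.

\begin{theorem}\label{thm-upper}
Assume (\ref{regime}), fix $\eps\in(0,1)$, and let $N=N(n)\ge1$. If
\[
 2\kappa_N\ln(n/m)\le(1-\eps)m,
\]
then there is a nondecreasing penalty sequence, depending only on $\eps,m,n$ and $\xi_1,\ldots,\xi_s$, with which (\ref{EPD}) w.h.p.\ reaches $x^*$ within $N$ iterations.
\end{theorem}
\begin{proof}
Take the $\nu$-greedy sequence for $\nu=(1-\eps/2)\mu$, and cut it off when it first equals $\xi_s$. By Lemma \ref{lem-greedy}(b) and its proof, this happens after at most $N$ steps, each with $\Gamma(\tau_{k-1},\tau_k)\le\nu$. Lemma \ref{lem-kappa} gives $\kappa\le\kappa_N\le(1-\eps)\mu$, so Lemma \ref{lem-greedy}(c) applies with $M=1+\lceil8/\eps\rceil$. The result follows from Proposition \ref{prop-track} with $\eps/2$ in place of $\eps$.
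\end{proof}

By Theorems \ref{thm-lower} and \ref{thm-upper}, fractional weights, memory of earlier iterates and data-driven thresholds give no gain at leading order over (\ref{EPD}) with its best penalty sequence, for any budget $N$ with $s\ln(2N)=o(m)$.

\begin{example}
{\rm Let $\xi_i=s+1-i$, let $N$ be fixed and let $s\to\infty$. Then $\Gamma(\tau',\tau)=\tau'-\frac23\tau+O(1)$ for integers $1\le\tau\le\tau'\le s+1$, and $\tau_0$ may be replaced by $s+1$. For every sequence in (\ref{kappaN}), the sum $\sum_k(2/3)^{k-1}\Gamma(\tau_{k-1},\tau_k)$ telescopes to $s+O(1)$, and the $N$ values of $\Gamma$ can be made equal up to $O(1)$. Hence
\[
 \kappa_N=\frac{s}{3(1-(2/3)^N)}+O(1).
\]
For equally spaced magnitudes, the best methods with two and three subproblems thus need asymptotically $3/5$ and $9/19$ of the measurements needed by $l_1$-norm minimization.}
\end{example}

\section{Critical ratio of the penalty parameter}\label{sec5}

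We return to the update $\rho_k=\sigma^k\rho_0$ of \cite{BLP14}. Unlike the sequence in Theorem \ref{thm-upper}, it requires no information on $x^*$ beyond an upper bound for $\xi_1$.

\begin{theorem}\label{thm-geo}
Assume (\ref{regime}), fix $\sigma>1$ and $\eps\in(0,1)$, and suppose that
\[
 (1+2\ln\sigma)\cdot2\kappa\ln(n/m)\le(1-\eps)m .
\]
Then w.h.p., for all $0<\rho_0\le1/\xi_1$, the method (\ref{EPD}) with $\rho_k=\sigma^k\rho_0$ satisfies
\[
 x^k=x^*\quad{\rm for\ all}\ \ k\ge1+\frac{\ln(8/(\eps\rho_0\xi_s))}{\ln\sigma}.
\]
\end{theorem}
\begin{proof}
Put $\tau_k=8/(\eps\rho_{k-1})$ for $k\ge1$. Since $\tau_1>\xi_1$, we have $\Gamma(\tau_{k-1},\tau_k)=\Gamma(\sigma\tau_k,\tau_k)$ for all $k\ge1$, including $k=1$. By Lemma \ref{lem-kappa}, this is at most $(1-\eps)\mu$. Apply Proposition \ref{prop-track} with $M=\lceil\ln2/\ln\sigma\rceil$.
\end{proof}

Proposition \ref{prop-speed} can only show that recovery is slow. To show that it never occurs, we use a property of the threshold rule in (\ref{EPD}). Although the penalty problem becomes exact for large parameters, the method loses the ability to arrive at its solution when the parameter is too large.

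\begin{lemma}\label{lem-deadline}
Almost surely, for every penalty sequence and every $k\ge1$, if the iterates of (\ref{EPD}) satisfy $x^k\ne x^*$ and $x^{k+1}=x^*$, then $\rho_{k-1}\le m/\xi_s$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-generic}, $x^k$ has at most $m$ nonzero components. If its support contained $S$, then $x^k-x^*$ would be a nonzero null vector of $A$ with at most $m$ nonzero components, which the same lemma excludes. So $x_i^k=0$, and hence $i\notin T_k$, for some $i\in S$. Since $x^*$ solves the next subproblem and $x^k$ is feasible for it,
\[
 \xi_s\le\sum_{i\notin T_k}|x_i^*|\le\sum_{i\notin T_k}|x_i^k|\le m/\rho_{k-1}.
\]
This is the stated inequality.
\end{proof}

Our examples are exponentially decaying signals, a shape that also appears among the test signals of \cite{BLP14}. Suppose that $m/n\to0$ and $\mu\to\infty$. Fix $\sigma_c>1$, and choose $\Lambda=\Lambda(n)$ with $\Lambda\to\infty$ and $\Lambda=o(L)$. Define
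\begin{equation}\label{signal}
 p:=\frac{1+2\ln\sigma_c}{2\mu},\qquad s:=\lceil\Lambda/p\rceil,\qquad\xi_i:=e^{-pi}\quad(1\le i\le s),
\end{equation}
and give the components of $x^*$ arbitrary signs. Then $p\to0$ and $s/m=O(\Lambda/L)\to0$, so (\ref{regime}) holds. Also $\Lambda-p\le\ln(\xi_1/\xi_s)\le\Lambda$ and
\begin{equation}\label{kappa-exp}
 \kappa=\frac{1-e^{-2ps}}{1-e^{-2p}}=\frac{(1+o(1))\,\mu}{1+2\ln\sigma_c}.
\end{equation}

\begin{theorem}\label{thm-crit}
Suppose that $m/n\to0$, $m/\ln(n/m)\to\infty$, $\Lambda\to\infty$ and $\Lambda=o(\ln(n/m))$. Let $x^*$ be given by (\ref{signal}), and fix $\sigma>1$.
\begin{description}
\item[(a)] If $\sigma<\sigma_c$, then w.h.p.\ the method (\ref{EPD}) with $\rho_k=\sigma^k$ satisfies $x^k=x^*$ for all $k\ge\Lambda/\ln\sigma+C$, where $C$ depends only on $\sigma$ and $\sigma_c$.
\item[(b)] If $\sigma>\sigma_c$, then, for any given reweighting method, w.h.p.\ $x^k\ne x^*$ for all $k\le\Lambda/\ln\sigma$.
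\item[(c)] Suppose that $\sigma>\sigma_c$ and, in addition, $\ln m=o(\Lambda)$. Let the parameters $\rho_k>0$ be any Borel functions of $b$ with $\rho_{k+1}\ge\sigma\rho_k$ for all $k\ge0$. Then w.h.p.\ the method (\ref{EPD}) satisfies $x^k\ne x^*$ for all $k\ge1$.
\end{description}
\end{theorem}
\begin{proof}
(a) By (\ref{kappa-exp}), the hypothesis of Theorem \ref{thm-geo} holds for some fixed $\eps$ and all large $n$. It remains to note that $\rho_0=1\le1/\xi_1$ and $\ln(1/\xi_s)\le\Lambda+p$.

\medskip\noindent
(b) Fix $\sigma'\in(\sigma_c,\sigma)$. We apply Proposition \ref{prop-speed} with
\[
 N=\lfloor\Lambda/\ln\sigma\rfloor,\qquad\Delta=\lceil p^{-1}\ln\sigma'\rceil,\qquad h_k=k\Delta .
\]
We have $p(s-h_N)\ge\Lambda\big(1-(\ln\sigma'+p)/\ln\sigma\big)\to\infty$. Hence $h_N<s$ and, uniformly in $k\le N$,
\[
 \|\alpha^k\|^2=\Delta+\sum_{j=0}^{s-h_k-1}e^{-2pj}=\frac{1+2\ln\sigma'+o(1)}{2p}
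 =\frac{1+2\ln\sigma'+o(1)}{1+2\ln\sigma_c}\,\mu .
\]
This is at least $(1+\eps)\mu$ for some fixed $\eps>0$. Since $\|\alpha^k\|_1\le\Delta+1+1/p=O(\mu)$, we may take $K=O(\mu)$. Then $K\ln(2N)=O(mL^{-1}\ln L)=o(m)$, and the proposition gives (b).

\medskip\noindent
(c) The first iterate satisfies $\|x^1\|_\infty\le\|x^1\|_1\le\|x^*\|_1$. So as long as $1/\rho_{k-1}\ge\|x^*\|_1$, the set $T_k$ is empty and $x^{k+1}=x^1$. Deleting these finitely many initial parameters does not change the set of iterates, and the remaining ones are still Borel functions of $b$. We may thus assume that $\rho_{k-1}\ge\sigma^{k-1}/\|x^*\|_1$ for all $k\ge1$. Note that $\|x^*\|_1/\xi_s\le me^\Lambda$. By Lemma \ref{lem-deadline}, if $x^*$ is ever reached, then it is first reached at an index not exceeding
\[
 2+\frac{\Lambda+2\ln m}{\ln\sigma}=(1+o(1))\frac{\Lambda}{\ln\sigma}.
\]
For fixed $\sigma'\in(\sigma_c,\sigma)$ and large $n$, this is less than $\Lambda/\ln\sigma'$. By Lemma \ref{lem-generic}, the iteration coincides almost surely with a reweighting method. Part (b), with $\sigma'$ in place of $\sigma$, shows that w.h.p.\ $x^*$ is not reached so early.
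\end{proof}

Parts (a) and (b) show that, on these signals, the best reweighting methods need $\ln(\xi_1/\xi_s)/\ln\sigma_c$ iterations to leading order, and that a geometric update with a ratio just below $\sigma_c$ comes arbitrarily close to this. Under the additional assumption of part (c), the ratio $\sigma_c=\exp(p\mu-\frac12)$ separates nearly optimal speed from permanent failure. In particular, Theorem \ref{thm-geo} cannot be improved for any $\sigma$.

\begin{corollary}\label{cor-sharp}
Fix $\sigma>1$ and $\eps\in(0,1)$, and suppose that $m/\ln n\to\infty$ and $\ln m=o(\ln n)$. There are signals $x^*$ with $s=o(m)$ and, for large $n$,
\[
 m\ge(1-\eps)(1+2\ln\sigma)\cdot2\kappa\ln(n/m),
\]
such that for any given $\rho_0>0$, which may depend on $n$ and be a Borel function of $b$, w.h.p.\ no iterate of (\ref{EPD}) with $\rho_k=\sigma^k\rho_0$ solves (\ref{l0}).
\end{corollary}
\begin{proof}
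Choose $\sigma_c\in(1,\sigma)$ with $1+2\ln\sigma_c>(1-\eps)(1+2\ln\sigma)$, and let $\Lambda=\sqrt{L\ln m}$. Then $\mu\to\infty$, $\ln m=o(\Lambda)$ and $\Lambda=o(L)$. The claim follows from (\ref{kappa-exp}) and Theorem \ref{thm-crit}(c), because $x^*$ is almost surely the only solution of (\ref{l0}).
\end{proof}

\section{Conclusions}

For noiseless Gaussian measurements with $s=o(m)$ and $m=o(n)$, we showed that running the exact penalty decomposition method with ratio $\sigma$, from a small enough initial parameter, costs at most a factor $1+2\ln\sigma$ over $2\kappa\ln(n/m)$ measurements. Exponentially decaying signals incur the whole factor when $m/\ln n\to\infty$ and $m=n^{o(1)}$. The gain promised by the iteration bound of \cite{BLP14} for large $\sigma$ is therefore paid for in measurements. We also determined the threshold $2\kappa_N\ln(n/m)$ for reweighting methods with $N$ iterations, when $s\ln(2N)=o(m)$, and found that the zero-one weights of the exact penalty decomposition method attain it with a suitable penalty sequence.

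\medskip

Some questions remain. We proved permanent failure above the critical ratio only for $m=n^{o(1)}$, because of the factor $m$ in Lemma \ref{lem-deadline}. For larger $m$ we have the iteration bound of Theorem \ref{thm-crit}(b), but we have not excluded a later recovery. Our analysis also does not cover noisy measurements, proportional dimensions, or the inexact proximal version of the method that is used in the experiments of \cite{BLP14}.

\end{document}
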